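# Ellipsoids minimize the volume of the quadratic hull among compact sets of given volume

Claude

*Autonomous unpublished manuscript*

**Abstract** Relaxations based on semidefinite programming (SDP) and the reformulation-linearization technique (RLT) approximate the convex hull of $\{(x,xx^T):x\in K\}$. For the unit square this hull has volume $1/240$. We ask how small the hull can be for other feasible regions of the same size. We prove that for every compact $K\subset\mathbb R^n$ of positive volume $|K|$, convex or not, the hull has volume at least $c_n|K|^{n+2}$, with equality only for ellipsoids. The constant is explicit, and $c_2=1/(48\pi^2)$. The ratio of the two sides lies between two fixed powers of the ratio of the volume of the smallest enclosing ellipsoid to $|K|$. We also compute the volume of the hull for every convex quadrilateral, and bound the total volume of the relaxations that spatial branching can produce.

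## 1 Introduction

Let $K\subset\mathbb R^n$ be the feasible region of a quadratically constrained quadratic program, assumed compact. Replacing each product $x_ix_j$ by a variable $X_{ij}$ turns the problem

$$\max\ \{x^TQx+a^Tx : x\in K\}$$

into the maximization of a linear function over the *quadratic hull*

$$M(K)=\operatorname{conv}\{(x,xx^T):x\in K\}.$$

This set lies in a space of dimension $N=n(n+3)/2$, and we denote its volume by $V(K)$. Every convex relaxation in the variables $(x,X)$ contains $M(K)$, and so has volume at least $V(K)$.

Volume was proposed as a way to compare relaxations by Lee and Morris [9]. Anstreicher [1] applied it to the unit square, where the RLT region has volume $1/60$ and adding the SDP constraint leaves $1/240$. The smaller region is exactly $M([0,1]^2)$ [2], so no further cut can reduce it. The number $1/240$ is therefore a property of the square, and it is natural to ask whether another region of area one does better. More generally, which feasible regions of a given volume admit the smallest convex relaxations?

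The earlier work that we know of fixes the region and varies the relaxation. Bounded bilinear terms are treated in [3], and Boolean quadric and cut polytopes in [4, 8, 10]. Hansen [6] recently showed that the cut polytope asymptotically fills its SDP relaxation. For $n=1$, the volumes of the moment spaces of an interval go back to Karlin and Shapley [7]. In convex geometry the closest result is the theorem of Blaschke and Groemer [5] that ellipsoids minimize the moments of the volume of a random simplex. We have not found the corresponding question for $V(K)$ in the literature.

In Sect. 2 we compute the volume of the SDP relaxation of a ball, which supplies the constant $c_n$. In Sect. 3 we prove that $V(K)\ge c_n|K|^{n+2}$ for all compact $K$, together with a stability estimate that identifies the ellipsoids as the only minimizers of positive volume. The proof builds points of $M(K)$ one rank at a time by moving along chords of $K$. Removing rank-one terms at boundary points is an idea of Sturm and Zhang [13], and our Jacobian computation is related to the chord-power formula of Crofton and Hadwiger [12]. In Sect. 4 we use the same construction to find $V(K)$ for triangles and convex quadrilaterals. In Sect. 5 we apply the lower bound to boxes and spatial branching.

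**Notation:** We write $|K|$ for volume in $\mathbb R^n$, and $\operatorname{vol}$ for volume in the coordinates $x_i$ and $X_{ij}$, $i\le j$. The unit ball of $\mathbb R^d$ has volume $\omega_d=\pi^{d/2}/\Gamma(1+d/2)$. We use $B$ for the unit ball of $\mathbb R^n$ and $du$ for surface measure on its boundary $S^{n-1}$. Ellipsoids are solid and full-dimensional. Finally,

$$\tilde X=\begin{pmatrix}1&x^T\\ x&X\end{pmatrix}.$$

## 2 The quadratic hull and the SDP relaxation

The set $M(K)$ is compact. It consists of the pairs $(\mathbb E y,\mathbb E yy^T)$, where $y$ is a random vector with values in $K$. In particular $X\succeq xx^T$ on $M(K)$, and $(x,xx^T)\in M(K)$ exactly when $x\in K$.

An invertible affine map $y\mapsto Ty+b$ induces an affine map of $(x,X)$. Its linear part is block triangular, with diagonal blocks $x\mapsto Tx$ and $X\mapsto TXT^T$. The second block has determinant $(\det T)^{n+1}$, so

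$$V(TK+b)=|\det T|^{n+2}\,V(K).\tag{1}$$

Thus $V(K)/|K|^{n+2}$ depends only on the affine shape of $K$.

We need one standard integral formula [11, Chap. 2]. For $k\ge n$ and Borel $h\ge0$,

$$\int_{\mathbb R^{n\times k}}h(WW^T)\,dW=\gamma_k\int_{C\succ0}h(C)(\det C)^{(k-n-1)/2}\,dC,\qquad \gamma_k=\frac{\pi^{nk/2-n(n-1)/4}}{\prod_{j=0}^{n-1}\Gamma\big(\frac{k-j}{2}\big)}.\tag{2}$$

When $k=n$, the measure $dW$ is invariant under right multiplication by orthogonal matrices. Writing $x$ for the first column of $W$, we therefore also have

$$\int_{\mathbb R^{n\times n}}h(x,WW^T)\,dW=\frac{\gamma_n}{n\omega_n}\int_{C\succ0}\int_{S^{n-1}}h(C^{1/2}u,C)(\det C)^{-1/2}\,du\,dC.\tag{3}$$

The SDP relaxation of the ball is

$$\mathrm{SDP}(B)=\{(x,X):X\succeq xx^T,\ \operatorname{tr}X\le1\}.$$

It contains $M(B)$, and in fact equals it [13], although we use only the inclusion. Put $X=xx^T+WW^T$ with $W\in\mathbb R^{n\times(n+1)}$. The trace constraint then says that $(x,W)$ lies in the unit ball of $\mathbb R^{n(n+2)}$. By (2) with $k=n+1$, the volume of $\mathrm{SDP}(B)$ is

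$$\beta_n=\frac{\omega_{n(n+2)}}{\gamma_{n+1}},\qquad\text{and we define}\qquad c_n=\frac{\beta_n}{\omega_n^{\,n+2}}.\tag{4}$$

For example, $c_1=1/6$ and $c_2=1/(48\pi^2)\approx1/473.7$.

Formula (2) also gives an easy lower bound with the wrong constant. The mean and covariance of $n+2$ equally weighted points of $K$ can be written as $x$ and $WW^T$, where $\sqrt{n+2}\,(x,W)$ is an orthogonal image of the list of points. Hence

$$V(K)\ge\frac{|K|^{n+2}}{(n+2)^{n(n+2)/2}\,\gamma_{n+1}}.\tag{5}$$

For $n=2$ this constant is $1/(512\pi^2)$, which is too small by a factor of more than ten. Equal weights do not reach all of $M(K)$ even for a ball, so a sharp argument has to let the weights vary.

## 3 A sharp lower bound on the volume

Throughout this section $K$ is compact. For $z\in\mathbb R^n$ and $u\in S^{n-1}$, let $R(z,u)$ be the largest $t\ge0$ with $z+tu\in K$, and let $R(z,u)=0$ if there is no such $t$. This function is upper semicontinuous.

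Suppose that $R=R(z,u)>0$. The distribution with mass $\theta$ at $z+Ru$ and mass $1-\theta$ at $z$ has mean $x$ and covariance $ww^T$, where

$$x=z+\theta Ru,\qquad w=\sqrt{\theta(1-\theta)}\,Ru.\tag{6}$$

Our first lemma treats (6) as a change of variables. No derivative of $R$ appears, so no regularity of $K$ is needed.

**Lemma 1** *Let $\Omega$ be the set of pairs $(x,w)$ with $w\ne0$ and $x+tw\in K$ for some $t>0$. For Borel $h\ge0$,*

$$\int_\Omega h(x,w)\,dx\,dw=\frac12\int_{\mathbb R^n}\int_{S^{n-1}}\int_0^1 h(x,w)\,R^n\,\theta^{n/2-1}(1-\theta)^{n/2}\,d\theta\,du\,dz,$$

*where on the right $R=R(z,u)$ and $(x,w)$ is given by (6).*

*Proof* Write $w=ru$, so that $dw=r^{n-1}dr\,du$. Fix $u$ and a line parallel to $u$. If the line misses $K$, it contributes to neither side. Otherwise let $p$ be the last point of $K$ on the line in the direction $u$.

The points $x$ of the line with $(x,ru)\in\Omega$ are $x=p-\rho u$, $\rho>0$. The points $z$ of the line with $R(z,u)>0$ are $z=p-Ru$, $R>0$. In these coordinates (6) reads

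$$\rho=(1-\theta)R,\qquad r=\sqrt{\theta(1-\theta)}\,R.$$

This is a diffeomorphism from $(0,\infty)\times(0,1)$ onto $(0,\infty)^2$, with inverse $R=\rho+r^2/\rho$, $\theta=r^2/(\rho^2+r^2)$. Its Jacobian is $\frac12R\sqrt{(1-\theta)/\theta}$, and therefore

$$r^{n-1}\,d\rho\,dr=\tfrac12R^n\theta^{n/2-1}(1-\theta)^{n/2}\,dR\,d\theta.$$

Integrating over the lines and then over $u$ proves the lemma. □

We will use Lemma 1 to raise the rank of $X-xx^T$ from $0$ to $n-1$. For $0\le k\le n-1$, define the compact set

$$F_k=\Big\{(x,w_1,\dots,w_k)\in(\mathbb R^n)^{k+1}:\Big(x,\ xx^T+\sum_{i=1}^kw_iw_i^T\Big)\in M(K)\Big\},$$

so that $F_0=K$. The last unit of rank is added differently, by mixing with a fixed point $v\in K$. Let $M_v$ be the union of the segments that join $(v,vv^T)$ to points of $M(K)$ at which $\tilde X$ is singular. By convexity $M_v\subset M(K)$.

**Lemma 2** *If $0\in K$, then*

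$$\operatorname{vol}M_0=\frac{\omega_n}{(n+3)\gamma_n}\int_{F_{n-1}}\det(x,w_1,\dots,w_{n-1})^2\,dx\,dw_1\cdots dw_{n-1}.$$

*Proof* Up to a null set we may assume that $X\succ0$ and $x\ne0$. For such points $\tilde X$ is singular exactly when $x^TX^{-1}x=1$. Hence $(x,X)\in M_0$ if and only if $t:=x^TX^{-1}x\le1$ and $(x,X)/t\in M(K)$.

For fixed $X$ write $x=\sqrt t\,X^{1/2}u$, so that $dx=\frac12t^{n/2-1}(\det X)^{1/2}\,dt\,du$. Then substitute $X=tC$, which gives $(x,X)/t=(C^{1/2}u,C)$. The resulting power of $t$ is

$$\Big(\frac n2-1\Big)+\frac n2+\frac{n(n+1)}2=N-1.$$

With $\chi$ the indicator function of $M(K)$, we obtain

$$\operatorname{vol}M_0=\frac1{2N}\int_{C\succ0}\int_{S^{n-1}}\chi(C^{1/2}u,C)(\det C)^{1/2}\,du\,dC.$$

Now apply (3) with $h(x,C)=\chi(x,C)\det C$ and $W=(x,w_1,\dots,w_{n-1})$, and use $n/(2N)=1/(n+3)$. □

**Theorem 3** *For every compact $K\subset\mathbb R^n$ and every $v\in K$,*

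$$V(K)\ \ge\ \operatorname{vol}M_v\ \ge\ \frac{\beta_n}{n+3}\,\det\left(\frac{n+2}{\omega_n}\int_K(y-v)(y-v)^T\,dy\right).\tag{7}$$

*Proof* By (1) and the affine map behind it, we may translate $v$ to the origin. For $0\le k\le n-1$, let

$$I_k=\int_{F_k}\int_{K^{n-1-k}}\det(x,w_1,\dots,w_k,y_{k+1},\dots,y_{n-1})^2\,dy\,dx\,dw.$$

Then $I_{n-1}$ is the integral in Lemma 2. Expanding the squared determinant over pairs of permutations gives

$$I_0=n!\,\det\int_Kyy^T\,dy.$$

Put $s=(n+2)/2$. We claim that for $1\le k\le n-1$,

$$I_k\ \ge\ \frac{\Gamma(s+1)\,\Gamma(ks+1)}{\Gamma((k+1)s+1)}\;I_{k-1}.\tag{8}$$

In $I_k$, restrict the pair $(x,w_k)$ to $\Omega$ and apply Lemma 1 to that pair. For fixed $(z,u,\theta)$ with $R=R(z,u)>0$, substitute $w_i=\sqrt{1-\theta}\,w_i'$ for $i<k$. This substitution has Jacobian $(1-\theta)^{n(k-1)/2}$.

Suppose that $(z,w_1',\dots,w_{k-1}')\in F_{k-1}$. Take a distribution on $K$ with mean $z$ and covariance $\sum_{i<k}w_i'w_i'^T$, and mix it with the point $z+Ru\in K$, using weights $1-\theta$ and $\theta$. The mixture has mean $x$ and covariance

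$$(1-\theta)\sum_{i<k}w_i'w_i'^T+\theta(1-\theta)R^2uu^T=\sum_{i\le k}w_iw_i^T.$$

Thus $(x,w_1,\dots,w_k)\in F_k$, and we obtain a lower bound by keeping only those $(z,w')$ that lie in $F_{k-1}$.

Abbreviate $w'=(w_1',\dots,w_{k-1}')$ and $y=(y_{k+1},\dots,y_{n-1})$. Since $x-z$ is parallel to $w_k$,

$$\det(x,w_1,\dots,w_k,y)^2=\theta(1-\theta)^kR^2\,\det(z,w',u,y)^2.$$

The powers of $\theta$ and $1-\theta$ combine to $\theta^{s-1}(1-\theta)^{ks}$. Integrating over $\theta$ gives

$$I_k\ge\frac{\Gamma(s)\Gamma(ks+1)}{2\,\Gamma((k+1)s+1)}\int_{F_{k-1}}\int_{K^{n-1-k}}\int_{S^{n-1}}R(z,u)^{n+2}\det(z,w',u,y)^2\,du\,dy\,dz\,dw'.$$

The set $\{z+tu:u\in S^{n-1},\ 0\le t\le R(z,u)\}$ contains $K$. Polar coordinates centered at $z$ therefore give

$$\int_{S^{n-1}}R(z,u)^{n+2}\det(z,w',u,y)^2\,du\ \ge\ (n+2)\int_K\det(z,w',y_k-z,y)^2\,dy_k.\tag{9}$$

The first column of the last determinant is $z$, so $y_k-z$ may be replaced by $y_k$. As $n+2=2s$, this proves (8).

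The product of the factors in (8) telescopes to

$$\frac{\Gamma(s+1)^n}{\Gamma(ns+1)}=\frac{\omega_{n(n+2)}}{\omega_{n+2}^{\,n}}.$$

Together with Lemma 2, this yields

$$\operatorname{vol}M_0\ \ge\ \frac{n!\,\omega_n\,\omega_{n(n+2)}}{(n+3)\,\gamma_n\,\omega_{n+2}^{\,n}}\;\det\int_Kyy^T\,dy.$$

It remains to identify the constant. We have $\omega_{n+2}=2\pi\omega_n/(n+2)$. By (2) and the duplication formula for $\Gamma$,

$$\frac{\gamma_{n+1}}{\gamma_n}=\frac{\pi^{(n+1)/2}}{\Gamma\big(\frac{n+1}2\big)}=\frac{(2\pi)^n}{n!\,\omega_n}.$$

Substituting these two identities and using (4) gives (7). □

If $K=B$ and $v$ is a unit vector, the matrix in (7) is $I+(n+2)vv^T$, whose determinant is $n+3$. The right side of (7) is then $\beta_n$, so the theorem is exact for the ball. For other sets it pays to choose $v$ far from the centroid, which leads to our main result.

**Theorem 4** *Let $K\subset\mathbb R^n$ be compact with $|K|>0$, and let $E$ be the ellipsoid of least volume that contains $K$. Then*

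$$\left(\frac{|E|}{|K|}\right)^{(n+2)/N}\ \le\ \frac{V(K)}{c_n|K|^{n+2}}\ \le\ \left(\frac{|E|}{|K|}\right)^{n+2}.\tag{10}$$

*In particular $V(K)\ge c_n|K|^{n+2}$, with equality if and only if $K$ is an ellipsoid.*

*Proof* Since $M(B)\subset\mathrm{SDP}(B)$, (1) and (4) give $V(K)\le V(E)\le c_n|E|^{n+2}$. This is the upper bound.

All terms of (10) are affine invariants. For the lower bound we may therefore assume that the uniform distribution on $K$ has mean $0$ and covariance $I/(n+2)$, as it does on $B$. Among sets of a given volume, the centered ball minimizes $\int\|y\|^2dy$. It follows that $|K|\le\omega_n$.

Choose $v\in K$ of maximum norm, and let $r=\|v\|$. Then

$$\int_K(y-v)(y-v)^Tdy=|K|\Big(\frac{I}{n+2}+vv^T\Big),$$

and Theorem 3 gives

$$\frac{V(K)}{c_n|K|^{n+2}}\ \ge\ \Big(\frac{\omega_n}{|K|}\Big)^2\,\frac{1+(n+2)r^2}{n+3}.\tag{11}$$

Let $\alpha=(n+2)/N$, and note that $\alpha\le2$. By the arithmetic-geometric mean inequality, the last fraction in (11) is at least $r^{2(n+2)/(n+3)}=(r^n)^\alpha$. Since $\omega_n/|K|\ge1$, the right side of (11) is at least $(\omega_nr^n/|K|)^\alpha$. Finally $K\subset rB$, so $\omega_nr^n\ge|E|$. This proves (10).

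By (10), $V(K)=c_n|K|^{n+2}$ if and only if $|K|=|E|$. A closed subset of $E$ with the same volume as $E$ is equal to $E$. □

Theorem 4 applies to every relaxation at once. Any closed convex set containing $\{(x,xx^T):x\in K\}$ has volume at least $c_n|K|^{n+2}$, however many constraints or auxiliary variables are used to define it. When $|K|>0$, equality requires that $K$ be an ellipsoid and that the relaxation be the corresponding affine image of $\mathrm{SDP}(B)$. This characterizes the SDP relaxation of the trust-region problem by volume alone.

The two bounds in (10) also determine the order of the excess near equality. For fixed $n$, the quantities $V(K)/(c_n|K|^{n+2})-1$ and $|E\setminus K|/|K|$ are within constant factors of each other whenever either is at most one.

## 4 Triangles and quadrilaterals

In this section $n=2$, so the right side of (7) is $\frac1{15}\det S_v$, where

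$$S_v=\int_K(y-v)(y-v)^Tdy.$$

For convex sets the second inequality in (7) loses nothing.

**Lemma 5** *If $K\subset\mathbb R^2$ is compact and convex, and $v\in K$, then $\operatorname{vol}M_v=\frac1{15}\det S_v$.*

*Proof* We must show that (8) is an equality for $k=1$. Let $(x,ru)\in F_1$ with $r>0$. A distribution on $K$ with mean $x$ and covariance $r^2uu^T$ is supported on the chord of $K$ through $x$ parallel to $u$. Write this chord as $[x-\rho'u,\ x+\rho u]$.

The variance of a distribution with mean $0$ on $[-\rho',\rho]$ is at most $\rho\rho'$, so $r^2\le\rho\rho'$. Hence $\rho>0$, and $(x,ru)\in\Omega$. Moreover, the point $z=x-(r^2/\rho)u$ of Lemma 1 lies in $K=F_0$. Neither restriction made in the proof of (8) therefore discards any volume. Finally, (9) is an equality because $K$ is star-shaped about $z$. □

We next recall the description of the hull for a quadrilateral. Anstreicher and Burer [2] proved that $M([0,1]^2)$ is defined by $\tilde X\succeq0$ together with the RLT constraints. These are the inequalities $\ell_i^T\tilde X\ell_j\ge0$, where the vectors $\ell_i\in\mathbb R^3$ represent the four sides. The cone over any convex quadrilateral is a linear image of the cone over the square, so the same description holds for every convex quadrilateral.

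**Theorem 6** *Let $K$ be a convex quadrilateral of area $A$, and let $\Sigma$ be the covariance matrix of the uniform distribution on $K$. Let $T_1,\dots,T_4$ be the areas of the triangles spanned by three of its vertices. Then*

$$V(K)=\frac{A^4-4T_1T_2T_3T_4}{180}=\frac35A^2\det\Sigma.\tag{12}$$

*Consequently $A^4/240\le V(K)<A^4/180$, with equality only for parallelograms. For a triangle, $V(K)=A^4/180=\frac35A^2\det\Sigma$.*

*Proof* By (1) we may take the vertices to be $(0,0)$, $(1,0)$, $v=(a,b)$ and $(0,1)$, where $a,b>0$ and $\sigma:=a+b>1$. Then $A=\sigma/2$, and the $T_i$ are $1/2$, $(\sigma-1)/2$, $a/2$ and $b/2$. Let $G$ be the face of $M(K)$ on which $X_{12}=0$, and let $P$ be the pyramid with base $G$ and apex $(v,vv^T)$.

We first show that $M(K)=M_v\cup P$. Follow a ray from the apex to its last point in $M(K)$. If $\tilde X$ is singular there, the segment lies in $M_v$. Otherwise some RLT constraint is tight at that point and violated beyond it, and hence is strictly satisfied at the apex. Such a constraint involves only the two sides that avoid $v$, so it is one of $X_{11}\ge0$, $X_{22}\ge0$, $X_{12}\ge0$. The first two cannot be tight when $\tilde X\succ0$. The point therefore belongs to $G$.

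If the endpoint in $G$ has $\tilde X\succ0$, then $\tilde X\succ0$ on the whole segment except at the apex. Thus $M_v\cap P$ lies in the cone over the singular points of $G$, which is a null set.

The points of $G$ come from distributions on the two sides that meet at the origin. We claim that they are exactly the points

$$x_i=\lambda_it_i,\qquad X_{ii}=\lambda_it_i^2\quad(i=1,2),\qquad t\in[0,1]^2,\quad\lambda\ge0,\quad\lambda_1+\lambda_2\le1.$$

Such a point is obtained by placing mass $\lambda_i$ at position $t_i$ on side $i$, and the remaining mass at the origin. Conversely, given a distribution on the two sides, take $t_i=X_{ii}/x_i$ and $\lambda_i=x_i^2/X_{ii}$, or $\lambda_i=t_i=0$ if $x_i=0$. By the Cauchy–Schwarz inequality, $\lambda_i$ is at most the mass on side $i$ away from the origin.

This parametrization has Jacobian $\lambda_1\lambda_2t_1^2t_2^2$, so $G$ has four-dimensional volume $\frac1{24}\cdot\frac19=\frac1{216}$. The pyramid has height $ab$, and Lemma 5 gives

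$$V(K)=\frac{\det S_v}{15}+\frac{ab}{1080}.$$

Splitting $K$ into two triangles along the diagonal through $v$, we find that

$$S_v=\frac1{24}\begin{pmatrix}6a^2\sigma-6ab+2b&6ab\sigma-3a^2-3b^2\\ 6ab\sigma-3a^2-3b^2&6b^2\sigma-6ab+2a\end{pmatrix},\qquad \mu:=\int_K(y-v)\,dy=\frac16\begin{pmatrix}b-2a\sigma\\ a-2b\sigma\end{pmatrix}.$$

Direct expansion gives

$$\det S_v=\frac{3\sigma^4-12ab\sigma+4ab}{576},\qquad \frac{\mu^T\operatorname{adj}(S_v)\,\mu}{A}=\frac{\sigma^4-4ab\sigma+ab}{216}.$$

Since $A\Sigma=S_v-\mu\mu^T/A$, the quantity $A^2\det\Sigma$ is the difference of these two expressions. Therefore

$$V(K)=\frac{\sigma^4-4ab(\sigma-1)}{2880},\qquad A^2\det\Sigma=\frac{\sigma^4-4ab(\sigma-1)}{1728},$$

which is (12).

Each diagonal divides $K$ into two of the four triangles, so $0<T_1T_2T_3T_4\le A^4/16$. Equality holds exactly when both diagonals bisect the area, that is, for parallelograms. The formula for a triangle follows by letting $\sigma\downarrow1$, since $M(K)$ and its volume depend continuously on $K$. □

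For the unit square the proof gives $1/240=7/2160+2/2160$. This recovers the value in [1] without logarithms or symbolic integration. For regions of area one, the results so far are as follows.

| Region | $V(K)$ | Extremal property |
|---|---|---|
| Ellipse | $1/(48\pi^2)$ | least among all compact sets |
| Parallelogram | $1/240$ | least among convex quadrilaterals |
| Triangle | $1/180$ | greater than for every convex quadrilateral |

We have not determined the maximum over all planar convex bodies. Theorem 6 suggests asking whether they all satisfy $V(K)\le\frac35A^2\det\Sigma$, and we leave this question open.

## 5 Boxes and spatial branching

A spatial branch-and-bound method covers the feasible region by cells and relaxes each cell separately. Theorem 4 limits the total volume of these relaxations, whatever the shapes of the cells.

**Corollary 7** *Suppose that $K=K_1\cup\dots\cup K_m$, where the $K_j\subset\mathbb R^n$ are compact. For each $j$, let $\mathcal R_j$ be a convex set containing $\{(x,xx^T):x\in K_j\}$. Then*

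$$\sum_{j=1}^m\operatorname{vol}\mathcal R_j\ \ge\ \frac{c_n|K|^{n+2}}{m^{n+1}}.$$

*Proof* By Theorem 4 the sum is at least $c_n\sum_j|K_j|^{n+2}$. Now use $\sum_j|K_j|\ge|K|$ and the convexity of $t\mapsto t^{n+2}$. □

Dividing the unit square into $m$ rectangles of equal area, and using SDP+RLT on each, gives total volume $1/(240m^3)$. By Corollary 7, no choice of $m$ cells and convex relaxations can improve on this by more than the factor $\pi^2/5\approx1.974$.

In higher dimensions we compare $N$th roots of volumes. Let RLT and SDP denote the two relaxations of $[0,1]^n$. As in [1], SDP includes the bounds $X_{ii}\le x_i$.

**Theorem 8** *For the box $[0,1]^n$,*

$$\operatorname{vol}\mathrm{SDP}=\frac{(2^{-n-2}\omega_{n+2})^n}{\gamma_{n+1}},\qquad \operatorname{vol}\mathrm{RLT}=\frac{(n+2)!}{2^{n(n-1)/2}\,(2n+2)!}.$$

*As $n\to\infty$,*

$$\Big(\frac{\operatorname{vol}\mathrm{SDP}}{c_n}\Big)^{1/N}\to\frac{\pi e}{2},\qquad \Big(\frac{\operatorname{vol}\mathrm{RLT}}{c_n}\Big)^{1/N}\sim\Big(\frac{\pi e^{3/2}n}{2}\Big)^{1/2}.$$

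*Proof* Put $X=xx^T+WW^T$ with $W\in\mathbb R^{n\times(n+1)}$, and let $W_i$ be row $i$ of $W$. The bound $X_{ii}\le x_i$ says that $(x_i-\frac12,W_i)$ lies in the ball of radius $\frac12$ in $\mathbb R^{n+2}$. The first formula now follows from (2).

The RLT calculation is analogous to the Boolean one in [8]. For fixed $x$, each $X_{ij}$ with $i\le j$ ranges independently over an interval of length $\min\{t_i,t_j\}$, where $t_i=\min\{x_i,1-x_i\}$. Hence

$$\operatorname{vol}\mathrm{RLT}=2^nn!\int_{0\le t_1\le\dots\le t_n\le1/2}\ \prod_{i=1}^nt_i^{\,n+1-i}\,dt=\frac{2^{n-N}\,n!}{\prod_{k=1}^n\frac12k(2n+3-k)},$$

which simplifies to the second formula.

Stirling's formula gives $\omega_d^{1/d}\sim(2\pi e/d)^{1/2}$ and $\gamma_{n+1}^{1/N}\sim(2\pi e^{3/2}/n)^{1/2}$. Consequently

$$c_n^{1/N}\sim(2\pi e^{3/2}n)^{-1/2},\qquad(\operatorname{vol}\mathrm{SDP})^{1/N}\sim\frac{\pi e}2\,(2\pi e^{3/2}n)^{-1/2},\qquad(\operatorname{vol}\mathrm{RLT})^{1/N}\to\frac12.\qquad\square$$

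By affine invariance, the same ratios compare a division of the box into $m$ boxes of equal volume with the bound in Corollary 7. Per lifted variable, boxes with SDP are asymptotically within a factor $\pi e/2\approx4.27$ of the best possible cells and relaxations. Boxes with RLT lose a factor of order $\sqrt n$. These limits alone could also be obtained from the weaker bound (5), whereas the planar factor $\pi^2/5$ needs the sharp constant. All of these comparisons concern volume only, which, as noted in [1], does not determine the quality of the bound for a particular objective.
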